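# Decidability of pointwise future metric temporal logic over non-Archimedean fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study future metric temporal logic, with negation, until and punctual intervals, in the pointwise semantics. We prove that its satisfiability problem over an ordered field is decidable if and only if the field is non-Archimedean. More generally, we determine the densely ordered abelian groups over which it is decidable. Over a time line made of $\lambda$ real unit intervals, where $\lambda$ is a nonzero limit ordinal, it is decidable if and only if $\lambda\ge\omega^\omega$. These results hold both for arbitrary sets of events and for sets with finitely many events per time unit. Events are not required to be cofinal in time.

## 1 Introduction

Metric temporal logic (MTL) was introduced by Koymans [9] for general metric time domains. Most later work concerns the reals, where punctual requirements such as "every request is answered exactly one unit later" lead to undecidability.

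The pointwise semantics, in which formulas are evaluated at events only, is the more favourable setting. There Ouaknine and Worrell proved that future MTL is decidable over finite timed words [16], but undecidable over infinite ones [14]. The usual remedies forbid punctual intervals [1], restrict their use (see [7] for recent work), keep to safety formulas [15], or bound time [13].

Baratella and Masini [3] take an axiomatic view of time. In their two-dimensional logic, which has no punctual intervals, adding one unit is an abstract strictly increasing function $f$. Two features of their axioms suggested the present work. First, $f$ need not be onto the instants above $f(0)$, so their time flows behave like sets of events. Second, the Archimedean property is isolated as the only infinitary axiom at each level, namely $\bigvee_n x<f^n(0)$. They ask about decidability, and about how far the language can be enlarged.

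We show that, without this axiom, one can have the whole of future MTL together with decidability. In the pointwise semantics we obtain the following classification (Theorem 5.3).

1. Over an ordered field, satisfiability is decidable exactly when the field is non-Archimedean.
2. Over a densely ordered abelian group with a chosen unit, it is undecidable exactly when the quotient by the finite elements is ordered as a lexicographic power $\mathbb Z^n$, $n\ge0$.
3. Over $\lambda\times[0,1)$, with $\lambda$ a nonzero limit ordinal, it is decidable exactly when $\lambda\ge\omega^\omega$.

All non-Archimedean fields give the same logic. With arbitrary sets of events, it consists of the formulas whose first-order translations follow from the axioms of ordered fields. Items 2 and 3 show that the mere presence of infinite durations does not suffice for decidability.

There are two further consequences. The decidability of satisfiability for safety formulas [15] extends to arbitrary sets of real event times, including dense and Zeno sets. Also, the logic of [3] without the Archimedean axioms is decidable on sequents whose relational formulas are finitary and quantifier-free, even after adding until and punctual intervals.

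The decidability proof has two steps. The first follows [15] in applying Higman's lemma to a transition system with insertions. We combine this with first-order compactness, so that a time unit may contain infinitely many events. This step produces infinite runs, but cannot prescribe which states recur in them. The second step joins such runs across gaps in time so that all eventualities are fulfilled, whichever states recur. The undecidability proof adapts a counter program of Demri and Lazić [4, Theorem 2.9].

Time beyond the Archimedean has been considered before for other purposes. Baaz, Leitsch and Zach [2] use gaps to axiomatize an untimed first-order temporal logic. Montanari and de Rijke [12] axiomatize metric logics over ordered groups. Demri and Nowak [5] treat temporal logic on ordinal sequences, and Imada et al. [8] use infinitesimal steps in program verification. We know of no earlier decision procedure for full future MTL over non-Archimedean fields.

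Section 2 fixes the logic. Section 3 describes the transition system. Section 4 contains the gap construction and the decidability results. Section 5 proves the complementary undecidability result.

## 2 Syntax and semantics

### 2.1 Syntax

Formulas are given by
$$\alpha::=p\mid\neg\alpha\mid\alpha\wedge\alpha\mid\alpha\,U_I\,\alpha .$$
Here $I$ is a nonempty interval with endpoints in $\omega\cup\{\infty\}$ and $0\notin I$. Singletons are allowed, and we omit $I$ when it is $(0,\infty)$. We put
$$\Diamond_I\alpha=\top U_I\alpha,\qquad \Box_I\alpha=\neg\Diamond_I\neg\alpha,\qquad \Box^+\alpha=\alpha\wedge\Box\alpha,\qquad \Diamond^+\alpha=\alpha\vee\Diamond\alpha .$$
Next, non-strict until and intervals containing $0$ are definable as usual.

### 2.2 Semantics

Let $(M,<)$ be a linear order with least element $0$. Let $f:M\to M$ be strictly increasing, with $x<f(x)$ for all $x$. We write $x+i$ for $f^i(x)$, and define the interval $x+I$ accordingly.

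A *grid* is a set $K\subseteq M$, closed under $f$, such that the intervals $[k,k+1)$, $k\in K$, partition $M$. We call $\mathbf M=(M,<,0,f)$ a *flow* if it has a grid. It is *dense* if its order is dense.

Points $x,y$ lie in the same *galaxy* if $x<y+i$ and $y<x+i$ for some $i$. Galaxies are convex, so they form a linear order $\overline M$. The following are dense flows.

- The nonnegative part of a densely ordered abelian group with a chosen element $1>0$. For a grid, choose one point in each galaxy, including $0$, and take the nonnegative points among their integer translates.
- The lexicographic product $\lambda\times[0,1)$, for a nonzero limit ordinal $\lambda$, with $f(\beta,s)=(\beta+1,s)$.
- The ordered sum of the internal flows of any two-dimensional pre-structure of [3]. Here $\overline M$ is the external order.

A *trace* over $\mathbf M$ is a set $E\subseteq M$ of *events*, with $0\in E$, together with a valuation of the letters on $E$. It is *locally finite* if every $E\cap[x,x+1]$ is finite. Formulas are evaluated at events, and the only non-Boolean clause is
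$$x\models\alpha\,U_I\,\beta\iff \exists y\in E\cap(x+I)\ \bigl(y\models\beta\ \text{ and }\ \forall z\in E\cap(x,y)\ \ z\models\alpha\bigr).\tag{1}$$
A formula is *satisfiable over* $\mathbf M$ if it holds at $0$ in some trace. Over the reals, the locally finite traces are the usual finite or non-Zeno timed words with strictly increasing time stamps.

We treat satisfiability by arbitrary traces and by locally finite traces in parallel. Unless stated otherwise, each result holds for both versions.

### 2.3 Words

A *word* is a linear order, of any order type, labelled by a finite alphabet. A *subword* is a labelled suborder. An order is *scattered* if it contains no copy of $\mathbb Q$. We use three classical facts.

- **(W1)** A set of finite words has finitely many minimal elements in the subword order [6]. Hence decreasing sequences of subword-closed sets of finite words stabilize.
- **(W2)** Monadic second-order logic over countable words is decidable [17]. With the Löwenheim–Skolem theorem, this decides whether a first-order sentence has a model among all words, or among the finite, the scattered, or the well-ordered words.
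- **(W3)** There are finitely many first-order theories of words of quantifier rank $r$. The theory of an ordered sum is determined by the index order and the theories of the summands.

Part (b) of the next lemma, and its proof, go back to Läuchli and Leonard [10].

**Lemma 2.1.** *Let $\theta$ be a first-order sentence about words.*

*(a) The finite subwords of models of $\theta$ form an effectively regular language. So do the subwords of its finite models.*

*(b) If $\theta$ has a scattered model, it has one whose order embeds in some $\mathbb Z^m$. If it has a well-ordered model, it has one of type below $\omega^\omega$.*

*Proof.* Let $r$ be the quantifier rank of $\theta$.

(a) By (W2) and (W3) we can compute the finite monoid of rank-$r$ theories of words, or of finite words. The word $a_1\dots a_k$ is in the language exactly when some product $s_0a_1s_1\dots a_ks_k$, with the $s_i$ in the monoid, contains $\theta$. A finite automaton can guess the $s_i$.

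(b) Call a word *tame* if it has the rank-$r$ theory of a word whose order embeds in some $\mathbb Z^m$. By (W3), one $m$ serves for all tame words. So a sum of tame words indexed by a subset of $\mathbb Z$ is tame.

In a countable scattered model, put $x\sim y$ if every convex subset of the closed interval between $x$ and $y$ is tame. This is an equivalence relation with convex classes. By countability, each convex subset of a class is a sum of tame words indexed by a subset of $\mathbb Z$, hence is tame. It follows that no two classes are adjacent. As the model is scattered, there is just one class, and the model is tame.

For well-orders, use types below $\omega^\omega$ and sums indexed by subsets of $\omega$. ∎

## 3 An underlying transition system

Fix a formula $\varphi$ and an integer $c\ge1$ bounding its finite endpoints. Let $J$ be the set of pairs $(\alpha,\beta)$ such that some $\alpha U_I\beta$ is a subformula of $\varphi$. A *type* is a set of subformulas that respects the Boolean connectives.

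### 3.1 Labels

The *summary* of a word of types is the pair $(a,b)\in\{0,1\}^J\times\{0,1\}^J$ defined as follows. For $j=(\alpha,\beta)$:

- $a_j=1$ if every letter contains $\alpha$;
- $b_j=1$ if some letter contains $\beta$ and all earlier letters contain $\alpha$.

The summary of an ordered sum is determined by those of its summands. Indeed, $a_j=1$ if all summands have $a_j=1$, and $b_j=1$ if some summand has $b_j=1$ and all earlier ones have $a_j=1$.

Suppose that types have been assigned, in any way, to the events of a trace over a flow with grid $K$. For $k\in K$ and $z\in[k,k+1)$, the *label* $\ell(z)$ consists of:

- a bit saying whether $z=k$;
- the type of $z$, or a blank if $z$ is not an event;
- the summaries of the events in $[k,z)$ and in $(z,k+1)$;
- a vector $o$, the $b$-component of the summary of all events $\ge k+1$.

There are finitely many possible labels.

For an event $x\in[k,k+1)$, the future of $x$ splits into the pieces
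$$(x,k+1),\ [k+1,x+1),\ \{x+1\},\ (x+1,k+2),\ \dots,\ \{x+c\},\ (x+c,k+c+1),\ [k+c+1,\infty).$$
The sequence $\ell(x)\dots\ell(x+c)$ gives the summaries of all pieces but the last, and the $b$-component for the last. Both $x+I$ and the interval between $x$ and $x+I$ are unions of consecutive pieces. Read with membership in types in place of truth, the right side of (1) says that the former has $b_j=1$ and the latter has $a_j=1$.

Thus we can compute from $\ell(x)\dots\ell(x+c)$ whether the type of $x$ obeys (1) for all until subformulas. We call a sequence of $c+1$ labels *coherent* if it passes this test.

### 3.2 Blocks and runs

A *record* is a nonempty sequence of at most $c+1$ labels. Let $\Sigma$ be the set of records. In a word over $\Sigma$, the *label* of a position is the first entry of its record. The position is an *event* if this label carries a type.

A *block* is a word over $\Sigma$ with a first position such that:

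- **(B1)** the grid bit is set exactly at the first position, each label gives the summaries of the earlier and of the later events of the word, and all positions have the same vector $o$;
- **(B2)** the record of each event has length $c+1$ and is coherent;
- **(B3)** the record of the first position has the form $\gamma\gamma'\dots$, where $\gamma'$ has its grid bit set and $o(\gamma)=\operatorname{in}(\gamma')$, as defined next.

A label with its grid bit set is a *colour*, and $\Gamma$ is the set of colours. A colour $\gamma$ determines a summary $(a(\gamma),b(\gamma))$ of its whole unit interval, obtained from its type and its summary of later events. With componentwise operations, we put
$$\operatorname{in}(\gamma)=b(\gamma)\vee\bigl(a(\gamma)\wedge o(\gamma)\bigr).$$
A colour is *initial* if it carries a type containing $\varphi$. The colour of a block is the label of its first position.

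Being a block is a first-order property. **In the locally finite version, "block" always means "finite block".**

The *demand* $d(u)$ of a block $u$ is obtained by deleting the first entry of every record and discarding the positions whose records become empty. For words $w,v$ over $\Sigma$, write $w\preceq v$ if there is an order embedding of $w$ into $v$ under which each record is a prefix of the record at its image. Put
$$u\to v\iff d(u)\preceq v .$$
A *path* is a finite $\to$-sequence of blocks, and a *run* is one of length $\omega$. By (B1) and (B3), the embeddings preserve first positions, and consecutive colours $\gamma,\gamma'$ of a path satisfy
$$o(\gamma)=\operatorname{in}(\gamma').\tag{2}$$

A word $g$ of colours has a summary $(a,b)$, given by the rule for ordered sums. For $\nu\in\{0,1\}^J$ put $g[\nu]=b\vee(a\wedge\nu)$. Then $(gh)[\nu]=g[h[\nu]]$. We say that $g$ is *correct for* $\nu$ if
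$$o(g_p)=g_{>p}[\nu]\qquad\text{for every position }p .$$
*Correct* means correct for the zero vector.

**Lemma 3.1.** *Suppose that $\varphi$ is satisfiable over a flow with grid $K$. Then there are blocks $u_k$, $k\in K$, with $u_k\to u_{k+1}$, whose colours form a correct word beginning with an initial colour.*

*Proof.* Give each event the type of the subformulas true there. Consider the points $z=x+i$ with $x\in E\cup K$ and $i\le c$. Choose $i$ least, and give $z$ the record $\ell(z)\dots\ell(z+c-i)$. Let $u_k$ consist of these points in $[k,k+1)$.

Conditions (B1)–(B3) and correctness follow from the definition of labels. The map $f$ witnesses $u_k\to u_{k+1}$. The preimage of a grid interval under $f^i$ lies in a single grid interval, so the blocks are finite when the trace is locally finite. ∎

**Lemma 3.2.** *Let $(\rho_p)_{p\in P}$ be runs indexed by a linear order with a least element. Suppose that the sum of their colour words is correct and begins with an initial colour. Then $\varphi$ is satisfiable over every dense flow $\mathbf M$ such that $P$ embeds in $\overline M$.*

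*Proof.* Choose grid points $k_p$ in strictly increasing galaxies, the first being $0$.

Consider a run $\rho_p=u_0u_1\dots$ together with its embeddings. By Löwenheim–Skolem we may assume that its blocks are countable. Put $L_0=u_0$, and obtain $L_{i+1}$ by amalgamating the linear orders $L_i$ and $u_{i+1}$ over their copies of $d(u_i)$. The union of the $L_i$ is countable, and its least element is the common first position of the blocks. By density, the union has an embedding $\iota$ into $[k_p,k_p+1)$ that sends this element to $k_p$.

Place each $z\in u_i$ at $\iota(z)+i$. Doing this for all $p$, we obtain a set of events with assigned types. We read the valuation from the types.

By (B1) and correctness, the label of each placed position is its actual label in this trace. The embeddings in the runs have become restrictions of $f$. So the record of an event $x$ is $\ell(x)\dots\ell(x+c)$, which is coherent by (B2). By induction on subformulas, types agree with truth. Hence $\varphi$ holds at $0$. Finite blocks give a locally finite trace. ∎

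### 3.3 A computable horizon

**Lemma 3.3.** *It is decidable whether a finite word of colours is the colour word of a path. Moreover, one can compute $N\ge1$ with the following property, for every block $u$ and every $H\subseteq\Gamma$. If there is a path $u\to v_1\to\dots\to v_N$ with all $v_i$ coloured in $H$, then there is a run starting at $u$ with all subsequent blocks coloured in $H$.*

*Proof.* Let $\vec H=H_1\dots H_m$ be a sequence of sets of colours. An *$\vec H$-path* is a path $v_1\to\dots\to v_m$ with $v_i$ coloured in $H_i$. Let $W(\vec H)$ be the set of finite words $w$ such that $w\preceq v_1$ for some $\vec H$-path. For $m=0$, let it be $\Sigma^*$. These sets are subword-closed. We claim:
$$u\text{ can be followed by an }\vec H\text{-path}\iff\text{all finite subwords of }d(u)\text{ lie in }W(\vec H).\tag{3}$$

The forward implication is clear, and so is the converse for finite blocks. For arbitrary blocks, the $\vec H$-paths with their embeddings form an elementary class of many-sorted structures. Add a constant in $v_1$ for each position of $d(u)$, with axioms prescribing their order and the prefixes of their records. The right side of (3) makes this theory finitely satisfiable. Compactness gives the required path.

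By (3), $W(H\vec H)$ consists of the finite words $w\preceq v$, where $v$ ranges over the blocks coloured in $H$ whose demands have no finite subword outside $W(\vec H)$.

Suppose that we have an automaton for $W(\vec H)$. The minimal words of its complement form an effectively regular set, which is finite by (W1), so we can list them. The condition on $v$ then becomes a first-order sentence. Apply Lemma 2.1(a), and allow each record to be replaced by a nonempty prefix. This gives an automaton for $W(H\vec H)$.

All the sets $W(\vec H)$ are thus effectively regular. The word $\gamma_1\dots\gamma_m$ is the colour word of a path exactly when $W(\{\gamma_1\}\dots\{\gamma_m\})$ contains the empty word.

For each $H$ the sets $W(H^m)$ decrease with $m$. By (W1) we can find $N\ge1$ with $W(H^N)=W(H^{N+1})$ for all $H$. By (3), a block that can be followed by an $H^N$-path can be followed by an $H^{N+1}$-path. It therefore has a successor, coloured in $H$, that can again be followed by an $H^N$-path. Iteration gives the run. ∎

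## 4 Gap construction and decidability

Put $n=1+(|\Gamma|+1)N$. A word of colours is *admissible* if:

- it begins with an initial colour, and every position has an immediate successor;
- it is correct;
- any $n$ consecutive colours form the colour word of a path.

By Lemma 3.3 we can compute a first-order sentence expressing admissibility.

The paths in the last condition need not fit together, so an admissible word need not come from a trace. We now replace it by a word that does.

### 4.1 The gap construction

Let $g$ be admissible. Split it into *components*, the maximal sets of positions at finite distance from one another. Each has order type $\omega$ or $\mathbb Z$. Fix a component $y$. It is correct for the vector $\nu=g_{>y}[0]$.

**Targets.** Choose a set of positions of $y$, called *targets*, such that:

- **(T1)** each colour of $y$ occurs at a target;
- **(T2)** a colour that occurs infinitely often to the right does so at targets, and likewise to the left;
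- **(T3)** any $n$ consecutive positions contain at most $|\Gamma|$ targets.

To do this, first choose one occurrence of each colour. Then meet (T2) by adding targets one at a time, each at distance greater than $n$ from all those already chosen.

**One run for each position.** Let $p$ be a position of $y$. Divide the next $n-1$ positions into $|\Gamma|+1$ windows of length $N$. By (T3), some window $(q,q+N]$ contains no target. Let $H$ be the set of its colours.

The word $y_p\dots y_{q+N}$ is the colour word of a path. Apply Lemma 3.3 to the block at $q$. We get a run whose colour word $r_p$ belongs to $y_p\dots y_qH^\omega$. Some colour of $H$ occurs infinitely often in $r_p$. Let $p^*$ be a position of the window with that colour. Then:

- **(R1)** $p<p^*<p+n$, the word $r_p$ begins with $y_p$, and $y_{p^*}$ occurs infinitely often in it;
- **(R2)** the colours of all targets in $[p,p^*)$ occur in $r_p$;
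- **(R3)** every colour of $r_p$ occurs in $y$ within $[p,p+n)$.

**Joining the runs.** We choose positions $p_i$ with $p_{i+1}=p_i^*$. If $y$ has type $\omega$, we let $p_0$ be its first position and $i\in\omega$.

If $y$ has type $\mathbb Z$, we need $i$ to range over $\mathbb Z$. Identify the positions with the integers. By (R1), iterating $*$ from any negative position leads into $[0,n)$. So there are arbitrarily long backward chains ending in that interval. Each position has finitely many $*$-preimages, and König's lemma gives an infinite backward chain. We continue it forwards.

In both cases the intervals $[p_i,p_{i+1})$ partition $y$. Put
$$y'=\sum_i r_{p_i}.$$

**Lemma 4.1.** *The word $y'$ is correct for $\nu$ and has the same summary as $y$.*

*Proof.* Put $\nu_i=\operatorname{in}(y_{p_i})$. Since $y$ is correct for $\nu$, we have $\nu_i=y_{\ge p_i}[\nu]$. We fix $j\in J$ and read all vectors at coordinate $j$. Call a colour *neutral* if it has $a=1$ and $b=0$. A word of neutral colours acts as the identity.

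*Step 1: $r=r_{p_i}$ is correct for $\nu_{i+1}$, and $r[\nu_{i+1}]=\nu_i$.* By (2), it suffices to show
$$r_{\ge t}[\nu_{i+1}]=\operatorname{in}(r(t))\qquad\text{for all }t\in\omega,$$
where $r(t)$ is the colour at $t$. If there is a first non-neutral colour at or after $t$, both sides equal its $b$-value, by (2). Otherwise the left side is $\nu_{i+1}$, and (2) makes $\operatorname{in}$ constant from $t$ on. By (R1), $y_{p_{i+1}}$ occurs after $t$, so this constant is also $\nu_{i+1}$.

*Step 2: the word $y'_{(i)}=\sum_{l\ge i}r_{p_l}$ satisfies $y'_{(i)}[\nu]=\nu_i$.* Suppose that some $r_{p_l}$ with $l\ge i$ has a non-neutral colour. Then $r_{p_l}[\cdot]$ is constant, with value $\nu_l$ by Step 1. So $y'_{(l)}[\nu]=\nu_l$, and finitely many applications of Step 1 give the claim.

Otherwise $y'_{(i)}[\nu]=\nu$, and $\nu_l=\nu_i$ for all $l\ge i$. By (T2) and (R2), $y$ is eventually neutral. Thus $\nu_l=\nu$ for large $l$, and the claim follows again.

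Steps 1 and 2 show that $y'$ is correct for $\nu$.

*Step 3: the summaries agree.* By (T1), (R2) and (R3), the two words contain the same colours. So they have the same $a$. If $a=1$, then $b$ just says whether some colour has $b=1$, and we are done.

If $a=0$, it suffices to prove $y[\nu]=y'[\nu]$. For type $\omega$ this is Step 2. For type $\mathbb Z$, the same colours occur arbitrarily far to the left in both words, by (T2), (R2) and (R3). Each word has an initial segment containing only these colours. There are three cases.

- One of these colours has $a=0$. Then both values are $0$.
- All have $a=1$ and one has $b=1$. Then both values are $1$.
- All are neutral. Then both values equal $\nu_i$ for sufficiently small $i$, by Step 2. ∎

Now replace every component $y$ of $g$ by $y'$, and call the result $g'$. By Lemma 4.1, the part of $g'$ after $y'$ has the same summary as the part of $g$ after $y$. Hence $g'$ is correct. It begins with the same colour as $g$. It is a sum of colour words of runs, indexed by the chosen positions $p_i$, which form a suborder of $g$.

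Lemma 3.2 now gives the following.

**Lemma 4.2.** *If $\mathbf M$ is a dense flow and the order of some admissible word embeds in $\overline M$, then $\varphi$ is satisfiable over $\mathbf M$.* ∎

### 4.2 Decidability

**Theorem 4.3.** *Let $\mathbf M$ be a dense flow. Satisfiability of pointwise future MTL over $\mathbf M$, by arbitrary or by locally finite traces, is decidable in each of the following cases:*

*(a) $\mathbb Q$ embeds in $\overline M$;*

*(b) $\overline M$ is scattered and every $\mathbb Z^m$ embeds in it;*

*(c) $\mathbf M$ has a well-ordered grid and $\omega^\omega$ embeds in $\overline M$.*

*Within each case, the set of satisfiable formulas does not depend on $\mathbf M$. In case (a) it contains every formula that is satisfiable over some flow.*

*Proof.* We claim that $\varphi$ is satisfiable over $\mathbf M$ exactly when there is, respectively, an admissible word, a scattered admissible word, or a well-ordered admissible word. These conditions are decidable by (W2).

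From a satisfying trace over any flow, Lemma 3.1 gives an admissible word indexed by the grid. In case (b) the grid is a scattered sum of copies of $\omega$ and $\mathbb Z$, hence is scattered. In case (c) we use a well-ordered grid.

Conversely, by Löwenheim–Skolem and Lemma 2.1(b), the admissible word can be taken countable, embeddable in some $\mathbb Z^m$, or of type below $\omega^\omega$, respectively. Its order then embeds in $\overline M$, and Lemma 4.2 applies. ∎

Call $\varphi$ a *safety formula* if every until with an unbounded interval occurs under an odd number of negations.

**Corollary 4.4.** *Satisfiability of safety formulas is the same over all dense flows, and is decidable. In particular, it is decidable over the reals with arbitrary sets of events.*

*Proof.* Restrict a satisfying trace to the galaxy of $0$. This keeps all witnesses for bounded untils at the remaining events. By induction, positively occurring subformulas that were true remain true, and negatively occurring ones that were false remain false. So $\varphi$ is satisfiable over a flow with one galaxy.

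Lemma 3.1 now gives a single run. By Lemma 3.2, $\varphi$ is satisfiable over every dense flow. Decidability follows from Theorem 4.3(a). ∎

The next result concerns the two-dimensional system ${\rm MTL}^2_\infty$ of [3], whose terminology we use.

**Corollary 4.5.** *Add all operators $U_I$ at both levels of ${\rm MTL}^2_\infty$. Omit, at both levels, the requirement that the iterates of the least instant be cofinal. Then validity is decidable for sequents whose relational formulas are finitary and quantifier-free.*

*Proof.* We use arbitrary traces and begin with one level. A structure is now a dense order $M$ with least element $0$, a strictly increasing $f$ with $x<f(x)$, and a valuation.

On the direct limit of $M\xrightarrow{f}M\xrightarrow{f}\cdots$, the map $f$ becomes an automorphism. The nonnegative part of this limit has a grid, chosen as for groups. Thus $M$ is the set of events of a trace, and that trace satisfies
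$$\Box^+\bigl(\Diamond_{[1,1]}\top\wedge\neg(\bot\,U\,\top)\bigr).$$
Conversely, the events of any trace satisfying this formula form such a structure.

For each term or subterm $t$ under consideration, take a fresh letter $p_t$ and require $\Diamond^+p_t\wedge\Box^+(p_t\to\Box\neg p_t)$. Require the letter of the constant to hold at $0$. Whenever $f(t)$ occurs, also require $\Box^+(p_t\to\Diamond_{[1,1]}p_{f(t)})$. Translate $t:\alpha$, $s<t$ and $s=t$ by
$$\Diamond^+(p_t\wedge\alpha),\qquad \Diamond^+(p_s\wedge\Diamond p_t),\qquad \Diamond^+(p_s\wedge p_t).$$
Theorem 4.3(a) then decides the satisfiability of Boolean combinations of these expressions.

For two levels, regard the internal labelled and relational formulas of the sequent as external letters. By the above, we can compute which truth assignments to them are realizable. The internal structures and variable assignments at different external instants are independent. It therefore suffices to require, under $\Box^+$, that one of these truth assignments holds, and to apply the one-level procedure again. ∎

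## 5 Undecidability and classification

### 5.1 A counter program

A *program* is a finite directed graph whose edges carry instructions $\mathsf{inc}\,X$, $\mathsf{dec}\,X$ or $\mathsf{zero}\,X$, with one marked edge. The *effect* $\Delta(e)$ of an edge is $+1$, $-1$ or $0$ on $X$, respectively, and $0$ on the other counters.

A *computation* is an infinite path $e_0e_1\dots$, starting anywhere, together with counter valuations $v_i$ taking values in $\omega\cup\{\infty\}$. We require $v_{i+1}\ge v_i+\Delta(e_i)$, and $v_i(X)=0$ when $e_i$ is $\mathsf{zero}\,X$. A computation is *exact* if all values are finite and equality always holds. It is *recurrent* if it uses the marked edge infinitely often.

The following lemma adapts the budget argument of [4, Theorem 2.9] to arbitrary starting points and infinite values.

**Lemma 5.1.** *From a deterministic two-counter machine $\mathcal A$, started with zero counters, one can compute a program with the following properties. If $\mathcal A$ does not halt, there is an exact recurrent computation starting with the marked edge. If $\mathcal A$ halts, there is no recurrent computation.*

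*Proof.* Let $A,B$ be the counters of $\mathcal A$, and add counters $R,S,D$. Write `move X` for any number of repetitions of `dec X; inc R`, followed by `zero X`. The program is:

```
repeat forever
    inc D (marked); move D
    repeat any number of times
        zero A; zero B; zero S; dec R; inc D
        simulate
        move A; move B; move S
    zero A; zero B; zero S; zero R
```

The routine `simulate` starts in the initial state of $\mathcal A$. In a non-halting state it either exits through `zero R`, or performs `dec R` and one instruction of $\mathcal A$:

- an increment of $X$ is performed by `inc X`;
- the two branches of a conditional decrement are performed by `zero X; inc S` and by `dec X; inc S; inc S`.

The halting state has no outgoing edge.

Put $T=A+B+R+S$. The total effect of one pass through the inner loop is $-1$ on $T$ and $0$ on $T+D$. The effect of an outer round on $T+D$ is $+1$. If $\mathcal A$ does not halt, exact execution from zero counters completes every round.

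Suppose that $\mathcal A$ halts in $h$ steps and that a recurrent computation exists. An infinite value stays infinite, and each counter is tested for zero in each round. So all values are finite.

The sum $T+D$ grows from round to round, and $D$ is tested for zero just before the inner loop. Thus in some round the inner loop is entered with $T>h$. It is left with $T=0$, since the four final tests succeed. A pass lowers $T$ by at most one, so some pass lowers it from $h+1$ to $h$.

That pass is exact on $A,B,R,S$, and starts with $A=B=S=0$ and $R=h+1$. It must therefore simulate $h$ steps of $\mathcal A$ faithfully before it can exit. It reaches the halting state, a contradiction. ∎

### 5.2 The classification

**Theorem 5.2.** *Let $\mathbf M$ be a dense flow such that some $\omega^m$, $m\in\omega$, does not embed in $\overline M$. Then satisfiability of pointwise future MTL over $\mathbf M$ is $\Pi^0_1$-hard, both for arbitrary and for locally finite traces.*

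*Proof.* Let $n$ now denote the greatest number such that $\omega^n$ embeds in $\overline M$. Take the program of Lemma 5.1. Use a letter for each edge and each counter, and further letters $\mathit{del},\mathit{new},m_1,\dots,m_{n+1}$. Let $m_0$ be the letter of the marked edge, and $t$ the disjunction of all edge letters.

Let $\varphi$ be the conjunction of $m_{n+1}$ and the following conditions, each under $\Box^+$.

1. Exactly one edge or counter letter holds.
2. $e\to\Box_{(0,1)}\neg t\wedge\Diamond_{[1,1]}\bigvee\{e':e'\text{ can follow }e\}$.
3. $X\wedge\neg\mathit{del}\to\Diamond_{[1,1]}(X\wedge\neg\mathit{new})$, and $\mathit{del}\to\neg(\neg t\;U\;\mathit{del})$.
4. $e\to\Box_{(0,1)}(\mathit{del}\to X)$ if $e$ is $\mathsf{dec}\,X$, and $e\to\Box_{(0,1)}\neg\mathit{del}$ if $e$ is not a decrement.
5. $e\to\Diamond_{(1,2)}(X\wedge\mathit{new})$ if $e$ is $\mathsf{inc}\,X$, and $e\to\Box_{(0,1)}\neg X$ if $e$ is $\mathsf{zero}\,X$.
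6. $m_{i+1}\to m_i$, and $m_i\to\bigl(\neg m_{i+1}\;U\;(m_i\wedge\neg m_{i+1})\bigr)$, for $i\le n$.

Suppose that $\mathcal A$ does not halt. Choose $\omega^n$ starting points in increasing galaxies, the first being $0$. From each starting point $x$, write out the exact recurrent computation. Put $e_i$ at $x+i$, and $v_i(X)$ events labelled $X$ in $(x+i,x+i+1)$. Each counter event is copied by $f$ unless it is being deleted, and density provides room for new ones. Conditions 1–5 then hold.

The $m_0$-events have order type $\omega^{n+1}$. Let $m_i$ hold at those whose ordinal index is a multiple of $\omega^i$. This locally finite trace satisfies $\varphi$.

Conversely, suppose that $\mathcal A$ halts and that some trace satisfies $\varphi$. Let $x$ be a $t$-event, and let $v_i(X)\in\omega\cup\{\infty\}$ count the $X$-events in $(x+i,x+i+1)$. By 1–5, these values and the edges at $x,x+1,\dots$ form a computation. It accounts for all later $t$-events in the galaxy of $x$. By Lemma 5.1, no galaxy contains an infinite increasing sequence of $m_0$-events.

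We claim that each $m_i$-event $x$ is the least element of a set of $m_0$-events of type $\omega^i$ that lies before all later $m_i$-events. For $i=0$ take $\{x\}$. If $x$ is an $m_{i+1}$-event, condition 6 gives $m_i$-events $x=x_0<x_1<\cdots$, all before any later $m_{i+1}$-event. The union of their sets has type $\omega^{i+1}$. This proves the claim.

Applying it at $0$, we get a set of $m_0$-events of type $\omega^{n+1}$. This set meets each galaxy in a finite convex subset. Collapsing finite convex subsets of a limit ordinal preserves its order type. Hence $\omega^{n+1}$ embeds in $\overline M$, contrary to the choice of $n$.

Thus $\varphi$ is satisfiable exactly when $\mathcal A$ does not halt. ∎

For an ordered abelian group $G$ with a chosen $1>0$, let $\operatorname{Fin}(G)$ be the convex subgroup generated by $1$. Satisfiability over $G$ refers to the flow $G_{\ge0}$.

**Theorem 5.3.** *The following hold for satisfiability of pointwise future MTL, both with arbitrary and with locally finite traces.*

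1. *Over an ordered field, it is decidable if and only if the field is non-Archimedean.*
2. *Over a densely ordered abelian group $G$ with a chosen $1>0$, it is undecidable if and only if $G/\operatorname{Fin}(G)$ is order-isomorphic to a lexicographic power $\mathbb Z^n$, $n\ge0$.*
3. *Over $\lambda\times[0,1)$, with $\lambda$ a nonzero limit ordinal, it is decidable if and only if $\lambda\ge\omega^\omega$.*

*Proof.* 1. An Archimedean field has one galaxy, so Theorem 5.2 applies. Otherwise, the positive rational multiples of a positive infinite element lie in distinct galaxies, and Theorem 4.3(a) applies.

2\. The order of galaxies is the nonnegative part of $G'=G/\operatorname{Fin}(G)$. By induction on $n$, well-ordered subsets of $\mathbb Z^n$ have type at most $\omega^n$. So Theorem 5.2 applies when $G'\cong\mathbb Z^n$.

Suppose that $G'$ has no such form. If it is dense, it contains a copy of $\mathbb Q$. Otherwise its least positive element generates a convex subgroup $\mathbb Z$, and $G'$ is ordered as $(G'/\mathbb Z)\times\mathbb Z$. The quotient again has no such form. By induction, $G'$ contains every order $\mathbb Z^m$.

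By translation, the nonnegative part of $G'$ also contains every $\mathbb Z^m$. Theorem 4.3(b) applies if this part is scattered, and Theorem 4.3(a) applies if it is not.

3\. Write $\lambda=\omega\cdot\alpha$. The galaxies have order type $\alpha$, and $\alpha\ge\omega^\omega$ exactly when $\lambda\ge\omega^\omega$. Apply Theorems 4.3(c) and 5.2. ∎

## 6 Final remarks

Clause (1) translates MTL into first-order logic, with unary predicates for the events and the letters. By Theorem 4.3(a) and Gödel's completeness theorem, it is decidable whether the translation of a formula follows from the axioms of ordered fields. This gives a decidable logic in the full future language that is sound for real time.

That logic does not include induction. For instance,
$$p\wedge\Box^+\bigl(\Diamond_{[1,1]}\top\wedge(p\to\Box_{(0,1]}p)\bigr)\wedge\Diamond\neg p$$
is satisfiable with two galaxies, but not with one. Induction was the purpose of the infinitary axiom in [3]. Corollary 4.5 concerns the system without that axiom, and makes no claim about the original one.

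The decision procedures cannot be efficient for locally finite traces. A safety formula $\varphi$ with constants at most $c$ has an infinite timed word as a model exactly when $\varphi\wedge\Box^+\Diamond_{(0,c+1]}\top$ is satisfiable, since longer delays can be shortened. By Corollary 4.4, the Ackermann lower bound of Lazić, Ouaknine and Worrell [11] carries over. We have not determined the exact complexity in either version.

Our proof uses the absence of past operators, since a run may begin without a history. It also uses the freedom to choose the set of events. We leave open which past operators can be added over non-Archimedean fields. We also leave open the classification of the dense flows covered by neither Theorem 4.3 nor Theorem 5.2.
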